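# A Sharp Degree Threshold for Double Negative Controls under Unmeasured Network Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when negative controls can remove confounding by the unobserved traits of a unit's neighbors. The setting is difference-in-differences on one network with $n$ units and maximum degree $d$, where $d$ is at most a small power of $n$. Each unit has a latent type from a finite set, measured by discrete, non-differential proxies with a known full-rank law. Selection and untreated trends are unknown functions of own and neighbors' types. Given the types, units are independent apart from spillovers through the number of treated neighbors. We find an explicit constant $\Lambda>1$ of the proxy law such that the problem changes character at degree $d^*=\log n/\log\Lambda$. Below $d^*$, the minimax error for the direct effect on the treated is $\Lambda^{d/2}n^{-1/2}$, up to powers of $d$. Above $(1+\varepsilon)d^*$, it is of order $(d\log n)^{-(\alpha+\beta)/2}$, where $\alpha$ and $\beta$ are the smoothness of selection and trends. Without smoothness, $d^*$ is therefore the sharp threshold for uniform consistency. In that case, for bounded spillovers and degrees above a large multiple of $\log n$, the irreducible error has the order of the entropy of one unit's type given its proxies.

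## 1 Introduction

In observational network studies, a unit's neighbors often shape both its treatment and its outcome. A household's decision to borrow may depend on the wealth of its friends, and a firm's response to regulation on the political connections of its peers. When such traits are recorded, one can adjust for them through summaries (Forastiere et al., 2021) or graph neural networks (GNNs; Leung and Loupos, 2022). Often they are not recorded, and this is a central objection to causal claims from network data (Shalizi and Thomas, 2011).

Two responses have been developed. The first recovers latent traits from the ties and needs a model of network formation (Auerbach, 2022; McFowland and Shalizi, 2023; Liu, 2026). The second uses a pair of negative controls as proxies for the confounder (Kuroki and Pearl, 2014; Miao et al., 2018; Cui et al., 2024). Egami and Tchetgen Tchetgen (2024) brought double negative controls to networks, and Faruque et al. (2026) to spatiotemporal data. Zhang, Fu and Wang (2026) combine them with difference-in-differences (DID) and GNNs, and let the latent variables of the whole network act as confounders. They obtain root-$n$ inference by assuming that confounding bridge functions exist and can be learned quickly enough.

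This leaves open whether any estimator can be that accurate. A unit with $d$ neighbors has $d+1$ confounders, each measured with error. On the other hand, every confounder leaves traces in the treatments and outcomes of many units. The first fact makes a large degree harmful, while the second suggests that it could help.

Our contribution is to resolve this question when selection and trends are arbitrary one-layer GNN functions of finitely many latent types. We assume neighborhood interference, conditionally independent units, non-differential proxies with a known law $Q$, and a maximum degree $d$ below a small power of $n$. Ties and types may be related in any way. A finite-dimensional optimization problem defines a constant $\Lambda=\Lambda(Q)$, and we put $d^*=\log n/\log\Lambda$. The minimax error $R_n$ for the direct effect on the treated satisfies

$$
R_n=\Lambda^{d/2}\,n^{-1/2+o(1)}\quad\text{if } d\le d^*,\qquad\qquad R_n\asymp(d\log n)^{-(\alpha+\beta)/2}\quad\text{if } d\ge(1+\varepsilon)d^*.
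$$

In this range of degrees, uniform root-$n$ estimation is possible exactly when $d$ is bounded. Without smoothness, uniform consistency ends at $d^*$. An explicit ridge estimator attains both rates. Under a standard eigenvalue condition it also attains them in probability when $Q$ is estimated from the two negative controls.

We then study the error that remains without smoothness, for bounded spillovers and degrees above a large multiple of $\log n$. Its order is the conditional entropy of a single type given its proxies, whatever the degree. Accurate proxies thus leave little bias even when every neighborhood contains many misclassified units. The estimator that achieves this searches over the whole latent vector. Sums of terms that each use the treatments and outcomes of at most $cn/\log n$ units have root mean squared error above an absolute constant, however accurate the imperfect proxies are.

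The closest mathematical precedents concern independent samples. Population recovery inverts a noise channel applied to many coordinates (Polyanskiy et al., 2017; De et al., 2020). For binomial mixtures with $d$ trials, Vinayak et al. (2019) found the resolution $(d\log n)^{-1/2}$ and a change of regime at $d\asymp\log n$. Minimax theory for network experiments (Kandiros et al., 2026) involves no confounding. Jiang et al. (2023) bound causal effects using the entropy of a unit's entire confounder, which here can grow with $d$.

We also borrow several tools. Our estimators use corrected moments (Nakamura, 1990), a projected Gram matrix (Datta and Zou, 2017), the product-form bias of series estimators (Newey and Robins, 2018) and the DID score of Sant'Anna and Zhao (2020). The lower bounds draw on soft covering (Wyner, 1975), random local functions (Goldreich, 2000) and the low-degree method (Kunisky et al., 2019). The main new ingredients are a duality that identifies $\Lambda$, and a construction that attains it when neighborhoods overlap.

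Section 2 gives the model and identification. Section 3 presents the estimator and the minimax rates, and Section 4 studies the residual bias. Section 5 works out an example, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 Setup and Identification

### 2.1 Setup

Units $i=1,\dots,n$ are joined by an undirected network $\mathbf A$ with no self-links and degrees at most $d$. Unit $i$ has an observed covariate $X_i\in\{1,\dots,J\}$ and a latent type $U_i\in\{1,\dots,K\}$, where $J,K\ge2$. We treat $(\mathbf A,\mathbf X,\mathbf U)$ as fixed, which allows any form of homophily or shared context.

Let $S_i(x,u)$ count the neighbors of $i$ with covariate $x$ and type $u$. With $r=JK$, the vector $S_i$ lies in $\mathcal S=\{s\in\mathbb Z_{\ge0}^r:\|s\|_1\le d\}$. We call $c_i=(X_i,U_i,S_i)$ the *profile* of $i$. Functions of the profile are exactly what one round of message passing can compute from $(\mathbf X,\mathbf U)$.

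Treatment $D_i\in\{0,1\}$ is assigned between periods 0 and 1, and $G_i=\sum_jA_{ij}D_j$. The baseline outcome $Y_{i0}$ is unaffected by treatment. The later outcome is $Y_{i1}(a,g)$ under own treatment $a$ and $g$ treated neighbors. Write $\Delta Y_i(a,g)=Y_{i1}(a,g)-Y_{i0}$ and $\Delta Y_i=\Delta Y_i(D_i,G_i)$. The target is the average direct effect on the treated,

$$
\tau=\frac{\sum_iE[D_i\{\Delta Y_i(1,G_i)-\Delta Y_i(0,G_i)\}]}{\sum_iE[D_i]}.
$$

Appendix C treats the indirect effect.

**Assumption 2.1 (Assignment and overlap).** The pairs $(D_i,\Delta Y_i(\cdot,\cdot))$ are independent across $i$, and $|\Delta Y_i(a,g)|\le1$. For an unknown function $p$ and a constant $\eta\in(0,1/4]$, $p_i:=P(D_i=1)=p(c_i)\in[\eta,1-\eta]$.

**Assumption 2.2 (Latent parallel trends).** For an unknown function $\mu$, $E[\Delta Y_i(0,g)\mid D_i]=\mu(c_i,g)$.

**Assumption 2.3 (Negative controls).** The proxies $M_i=(W_i,Z_i)$ take values in a finite set $\mathcal M$. They are independent across units and independent of all treatments and potential outcomes, with $P(M_i=m)=Q(U_i,m)$. The matrix $Q$ is fixed, has rank $K$ and no zero column, and has two rows with overlapping supports.

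The last clause says that the proxies are imperfect. If $W_i$ and $Z_i$ are independent given $U_i$, they form a double negative control in the sense of Zhang et al. (2026). Assumption 2.3 is stronger than theirs, since it excludes effects of $Z_i$ on treatment and of $W_i$ on the outcome. We observe $\mathbf A$, $\mathbf X$ and $(M_i,D_i,\Delta Y_i)_{i\le n}$. The matrix $Q$ is known, except in Proposition 1.

### 2.2 Identification challenge

The outcome bridge of Zhang et al. (2026) is a function $h(W_i,\mathbf X,\mathbf A)$ whose mean given $\mathbf U$ equals the untreated trend. Under Assumption 2.3 this mean depends on $\mathbf U$ only through $U_i$. No such bridge can represent a trend that varies with the neighbors' types.

A bridge does exist if it may use the proxies of the entire neighborhood, because tensor powers of $Q$ have full rank. Its variance, however, can grow exponentially with $d$. We must decide whether permutation invariance, smoothness or the data of other units can avoid this cost.

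### 2.3 Identification with double negative controls

The unobserved part of $\tau$ is $\psi=n^{-1}\sum_iE[D_i\Delta Y_i(0,G_i)]$. For each *stratum* $(x,u,g)$, define a measure on $\mathcal S$ by

$$
\nu_{xug}(s)=\frac1n\sum_{i:\,c_i=(x,u,s)}(1-p_i)P(G_i=g).
$$

Let $q=p/(1-p)$. Since $G_i$ is independent of $(D_i,\Delta Y_i(\cdot,\cdot))$,

$$
\psi=\sum_{x,u,g}\int q(x,u,s)\,\mu(x,u,s,g)\,d\nu_{xug}(s).\tag{1}
$$

For $\varphi:\mathcal M\to\mathbb C$, write $Q\varphi(u)=\sum_mQ(u,m)\varphi(m)$.

**Definition 1 (Proxy exponent).** For $z\in\mathbb C^K$, let

$$
V(z)=\min_{\varphi:\,Q\varphi=z}\ \max_u\,Q|\varphi|^2(u),\qquad\Lambda=\max_{|z_1|=\dots=|z_K|=1}V(z),\qquad d^*=\frac{\log n}{\log\Lambda}.
$$

Thus $V(z)$ is the smallest worst-case second moment of an unbiased estimator of $z_{U_i}$. Its square root is a norm, so the maximum is attained. If $V(z)=1$ for a vector with distinct entries of modulus one, the estimator has zero variance and the rows of $Q$ have disjoint supports. Hence $\Lambda>1$.

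For $k\in\mathbb Z^r$, put $e_k(s)=\exp\{2\pi\mathrm i\,k\cdot s/(2d+1)\}$. Let $\varphi_{k,x}$ attain $V(z)$ for $z_u=\exp\{2\pi\mathrm i\,k(x,u)/(2d+1)\}$. Let $\chi_u$ be the least-norm solution of $Q\chi_u=\mathbf 1\{\cdot=u\}$. By independence of the proxies,

$$
\Phi_{i,u,k}:=\chi_u(M_i)\prod_{j:A_{ij}=1}\varphi_{k,X_j}(M_j)\qquad\text{satisfies}\qquad E\,\Phi_{i,u,k}=\mathbf 1\{U_i=u\}\,e_k(S_i).\tag{2}
$$

Observable moments therefore determine all Fourier coefficients of $\nu$, $q\nu$ and $\mu\nu$ in each stratum. By (1), $\tau$ is identified at every degree.

## 3 Estimation and Minimax Rates

### 3.1 A ridge estimator using corrected moments

Choose a cutoff $k_0\in\{0,\dots,d\}$. Let $\Lambda_{k_0}\le\Lambda$ be the largest value of $Q|\varphi_{k,x}|^2(u)$ over $x$, $u$ and $\|k\|_\infty\le2k_0$. For a stratum $(x,u,g)$ and $k,l\in\{-k_0,\dots,k_0\}^r$, set

$$
\hat\Gamma_{kl}=\frac1n\sum(1-D_i)\Phi_{i,u,l-k},\qquad\hat a_k=\frac1n\sum D_i\Phi_{i,u,-k},\qquad\hat b_k=\frac1n\sum(1-D_i)\Delta Y_i\,\Phi_{i,u,-k},
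$$

where the sums run over units with $X_i=x$ and $G_i=g$. Let $\hat\Gamma_+$ be the Hermitian positive semidefinite matrix nearest to $\hat\Gamma$ in Frobenius norm. With $\lambda=d^{2J|\mathcal M|+1}\Lambda_{k_0}^{d/2}n^{-1/2}$, define

$$
\hat\psi=\sum_{x,u,g}\operatorname{Re}\ \hat a^*(\hat\Gamma_++\lambda I)^{-1}\hat b,\qquad\hat\tau=\frac{n^{-1}\sum_iD_i\Delta Y_i-\hat\psi}{\max(\eta,\ n^{-1}\sum_iD_i)},\tag{3}
$$

and truncate $\hat\tau$ to $[-2,2]$. The matrices have size polynomial in $d$.

Fix $L\ge1$. For $\beta>0$, a function on $\mathcal S$ is *$\beta$-smooth* if it equals $F(s/d)$ for some $F$ on $\mathbb R^r$ with Hölder norm $\|F\|_{C^\beta}\le L$. Every function bounded by one is called $0$-smooth.

**Assumption 3.1 (Smoothness and degree).** For fixed $\alpha,\beta\ge0$, each $p(x,u,\cdot)$ is $\alpha$-smooth and each $\mu(x,u,\cdot,g)$ is $\beta$-smooth. The bound $d=d_n$ satisfies $2\le d\le n^{\gamma_0}$, where $\gamma_0=1/\{10(J|\mathcal M|+1+\alpha+\beta)\}$.

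Let $\mathcal P_n$ contain all networks, covariates, types and laws that satisfy Assumptions 2.1–2.3 and 3.1. Unless stated otherwise, positive constants $c,C$ depend only on $Q,J,\alpha,\beta,L,\eta$, and on $\varepsilon$ where it appears. Bounds hold for all sufficiently large $n$.

**Theorem 1.**

(a) *With $k_0=d$,*
$$\sup_{\mathcal P_n}E|\hat\tau-\tau|\le C\,d^{2J|\mathcal M|+2}\,\Lambda^{d/2}n^{-1/2}.$$

(b) *If $d\ge d^*$ and $k_0$ is the largest cutoff with $\Lambda_{k_0}^d\le\sqrt n$, then*
$$\sup_{\mathcal P_n}E|\hat\tau-\tau|\le C(d\log n)^{-(\alpha+\beta)/2}.$$

The proof is in Appendix A.1. Neither cutoff uses $\alpha$ or $\beta$, and rare profiles are allowed. The proof of (a) also covers observed types, for which $\Lambda=1$. The exponential factor is thus due entirely to proxy error.

Having two negative controls allows $Q$ to be learned by the eigendecomposition of Hu (2008).

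**Proposition 1.** *Suppose in addition that $Q(u,(w,z))=Q_W(u,w)Q_Z(u,z)$ for unknown invertible $K\times K$ stochastic matrices with positive entries. Suppose that the type frequencies, and the gaps between the average treatment probabilities of different types, stay bounded away from zero. Then, with an estimate of $Q$ in place of $Q$, the two rates of Theorem 1 hold in probability.*

The proof is in Appendix A.2.

### 3.2 Lower bounds and the degree threshold

Let $R_n=\inf_{\hat\tau}\sup_{\mathcal P_n}E|\hat\tau-\tau|$, where the infimum is over all estimators.

**Theorem 2.**

(a) $R_n\ge c\,d^{-1-\alpha-\beta}\min(1,\ \Lambda^{d/2}n^{-1/2})$.

(b) *For fixed $\varepsilon>0$ and $d\ge(1+\varepsilon)d^*$, $\ R_n\ge c\,(d\log n)^{-(\alpha+\beta)/2}$.*

The proof is in Appendix A.3. Its constructions have no spillovers, so the difficulty comes from confounding alone. For $d\ge C_1\log n$, with $C_1$ depending only on $Q$, the hard network is an ordinary Erdős–Rényi graph. Theorems 1 and 2 together give our main conclusion.

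**Corollary 1.** *Under Assumptions 2.1–2.3 and 3.1, for every fixed $\varepsilon>0$:*

(a) *$R_n=O(n^{-1/2})$ if and only if $d$ is bounded.*

(b) *If $d/d^*\to t\in[0,1]$, then $R_n=n^{-(1-t)/2+o(1)}$.*

(c) *If $d\ge(1+\varepsilon)d^*$, then $R_n\asymp(d\log n)^{-(\alpha+\beta)/2}$.*

(d) *If $\alpha=\beta=0$, a uniformly consistent estimator exists when $d\le(1-\varepsilon)d^*$, and none exists when $d\ge(1+\varepsilon)d^*$.*

No finite amount of smoothness changes the exponent in (b). Above the threshold, a larger degree helps as soon as either selection or the trend is smooth.

## 4 Residual Bias above the Threshold

We now take $\alpha=\beta=0$ and ask how large the irreducible error is. Define

$$
H=\max_\sigma H(U\mid M),\qquad U\sim\sigma,\quad M\mid U\sim Q(U,\cdot).
$$

This is the largest conditional Shannon entropy, in nats, of one type given its proxies. It is positive under Assumption 2.3.

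**Assumption 4.1 (Bounded spillovers).** There are numbers $b_i$ with $|\Delta Y_i(0,g+1)-\Delta Y_i(0,g)|\le b_i$ for all $g$, such that the matrix $(b_iA_{ij})$ has row and column sums at most a constant $B$.

For example, this holds if outcomes are Lipschitz in the treated share and all degrees are comparable. Let $\mathcal P_n^B$ be the corresponding subclass of $\mathcal P_n$.

**Theorem 3.** *Let $\alpha=\beta=0$. There is an estimator with*

$$
\limsup_n\ \sup_{\mathcal P_n^B}\{E(\hat\tau-\tau)^2\}^{1/2}\le C_0H,
$$

*where $C_0$ depends only on $\eta$ and $B$. Conversely, if $d\ge C_1\log n$, then*

$$
\liminf_n\ \inf_{\hat\tau}\sup_{\mathcal P_n^B}E|\hat\tau-\tau|\ge\min(H,1)/800.
$$

The proof is in Appendix A.4. The upper bound holds because neighborhoods share their members. The proxies leave about $e^{nH}$ plausible latent vectors, and each vector determines all $n$ profiles.

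Local adjustment cannot exploit this. Say that an estimator has *order $k$* if it is a sum of terms, each depending arbitrarily on $(\mathbf A,\mathbf X,\mathbf M)$ but on $(D_i,\Delta Y_i)$ for at most $k$ units. The choice of these units may depend on $(\mathbf A,\mathbf X,\mathbf M)$.

**Theorem 4.** *Let $\alpha=\beta=0$ and $d\ge C_1\log n$. For all large $n$, every estimator of order at most $cn/\log n$ satisfies*

$$
\sup_{\mathcal P_n^B}\{E(\hat\tau-\tau)^2\}^{1/2}\ge1/200.
$$

The proof is in Appendix A.5. Unlike the bound in Theorem 3, this one does not shrink with $H$. It covers averages of fixed scores computed within distance $\ell$ of each unit, and polynomials in such averages of degree up to $cn/\{(d+1)^\ell\log n\}$. It does not cover every training algorithm, and it is not a proof of computational hardness.

## 5 Illustration

Code two types as $\pm1$. Let $W$ and $Z$ be signs that independently equal $U$ with probability $(1+\rho)/2$, where $0<\rho<1$. Then

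$$
\Lambda=\frac{1+\rho^2}{2\rho^2}.
$$

To see the upper bound, note that $(W+Z)/(2\rho)$ is unbiased for $U$ and has this second moment. Every function of $U$ with modulus one is affine in $U$ with a slope of modulus at most one, so it can be estimated with no larger variance. For the lower bound, take $U$ uniform. An unbiased $\varphi$ satisfies $E[\varphi\,E(U\mid M)]=1$, while $E[E(U\mid M)^2]=2\rho^2/(1+\rho^2)$. Now apply the Cauchy–Schwarz inequality.

Table 1 evaluates the constants. The size $n=1664$ is that of the application in Zhang et al. (2026). The thresholds are asymptotic and ignore powers of $d$, so they indicate scale only.

**Table 1: Constants for two symmetric binary proxies**

| Error rate of each proxy | $\Lambda$ | $d^*$ at $n=1664$ | $d^*$ at $n=10^6$ | $H$ |
|---|---|---|---|---|
| 0.05 | 1.12 | 67 | 125 | 0.08 |
| 0.10 | 1.28 | 30 | 56 | 0.18 |
| 0.20 | 1.89 | 12 | 22 | 0.37 |
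| 0.30 | 3.63 | 6 | 11 | 0.54 |

## 6 Conclusion

In the model studied here, negative controls identify the effect at every degree. Each additional neighbor nevertheless multiplies the worst-case mean squared error by about $\Lambda$, until the polynomial rate is lost at $d^*$. Beyond that point accuracy comes from smoothness or, up to an entropy floor, from the overlap between neighborhoods.

The lower bounds carry over to any larger model, including models with decaying interference or weaker negative control assumptions. The upper bounds need finite types and the stated independence conditions. We have not determined the exact power of $d$ below the threshold, the exact order within $(1\pm o(1))d^*$, or the rate for $d>n^{\gamma_0}$.

---

# SUPPLEMENTARY MATERIAL

## A Proofs

### A.1 Proof of Theorem 1

Fix a stratum and write $\nu$ for its measure. By (2), the statistics $\hat\Gamma,\hat a,\hat b$ are unbiased for

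$$
\Gamma_{kl}=\int e_{l-k}\,d\nu,\qquad a_k=\int q\,e_{-k}\,d\nu,\qquad b_k=\int\mu\,e_{-k}\,d\nu.
$$

The summand of unit $i$ has second moment at most $C\Lambda_{k_0}^d$. It involves only $i$ and its neighbors, so it is independent of all but $(d+1)^2$ summands. There are $O(d^{2r})$ entries, and $r\le J|\mathcal M|$. Hence $\zeta=\|\hat\Gamma-\Gamma\|_F+\|\hat a-a\|+\|\hat b-b\|$ satisfies

$$
E\zeta^2\le Cd^{2r+2}\Lambda_{k_0}^d/n\le C\lambda^2.
$$

Let $\epsilon_q$ and $\epsilon_\mu$ be the approximation errors of $q$ and $\mu$ from Lemma B.1. The function $q$ has the smoothness of $p$, with a larger constant. Indeed, it is the composition of $p$ with a fixed smooth, compactly supported extension of $t/(1-t)$ from $[\eta,1-\eta]$.

There are $O(d)$ strata, with total mass at most one. Lemma B.2 and the Cauchy–Schwarz inequality give

$$
E|\hat\psi-\psi|\le C(\sqrt{d\lambda}+\epsilon_q)(\sqrt{d\lambda}+\epsilon_\mu).\tag{A.1}
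$$

The other two averages in (3) have standard deviation $O(d/\sqrt n)$, so (A.1) also bounds $E|\hat\tau-\tau|$. When $k_0=d$ we have $\epsilon_q=\epsilon_\mu=0$, which proves (a).

For (b), let $Q^+$ be a right inverse of $Q$, and let $z$ have entries of modulus one. The function $\varphi=1+Q^+(z-1)$ satisfies $Q\varphi=z$ and has variance at most $C\|z-1\|^2$ under each type. Therefore $\Lambda_{k_0}\le1+C(k_0/d)^2$ for every cutoff. As $d\ge d^*$, the selected cutoff is at least $c\sqrt{d\log n}$. It follows that

$$
\epsilon_q\le C(d\log n)^{-\alpha/2},\qquad\epsilon_\mu\le C(d\log n)^{-\beta/2}.
$$

Finally, $\sqrt{d\lambda}\le d^{J|\mathcal M|+1}n^{-1/8}$. This is of smaller order than both bounds, by the choice of $\gamma_0$. ∎

### A.2 Proof of Proposition 1

Let $\sigma_u$ be the frequency of type $u$ and $\bar p_u$ its average treatment probability. Label the types so that $\bar p_u$ increases. The empirical frequency table of $(W_i,Z_i)$, and the same table weighted by $D_i$, are root-$n$ consistent for

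$$
B_0=Q_W^{\top}\operatorname{diag}(\sigma_u)Q_Z,\qquad B_1=Q_W^{\top}\operatorname{diag}(\sigma_u\bar p_u)Q_Z.
$$

The rows of $Q_W$ are right eigenvectors of $B_1B_0^{-1}$, and the rows of $Q_Z$ are left eigenvectors of $B_0^{-1}B_1$. The eigenvalues $\bar p_u$ are separated. Normalizing the empirical eigenvectors to sum to one therefore gives $\epsilon_n:=\|\hat Q-Q\|=O_P(n^{-1/2})$.

The minimizers in Definition 1 are uniformly bounded for matrices near $Q$. If $Q\varphi=z$, then $\varphi+\hat Q^+(Q-\hat Q)\varphi$ solves the same equation for $\hat Q$, and the roles can be reversed. Uniformly in the cutoff, this gives

$$
\hat\Lambda_{k_0}=\Lambda_{k_0}\{1+O(\epsilon_n)\},\qquad Q\hat\varphi=z+O(\epsilon_n),\qquad Q|\hat\varphi|^2\le\hat\Lambda_{k_0}\{1+O(\epsilon_n)\}.
$$

Also $\hat\chi_u=\chi_u+O(\epsilon_n)$ and $d\epsilon_n=o_P(1)$. With the estimated functions held fixed, each moment thus has bias $O(d\epsilon_n)$, and each summand has second moment $O(\hat\Lambda_{k_0}^d)$.

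It remains to control the fluctuations uniformly over these functions. Let $o_i$ record $M_i$ and the counts of $(X_j,M_j)$ among the neighbors of $i$. It takes $O(d^{J|\mathcal M|})$ values. Put $w(o)=n^{-1}\sum_iP(o_i=o)$. Let $\xi(o)$ be the centered average of $\mathbf 1\{o_i=o,X_i=x,G_i=g\}$ times one of the weights $D_i$, $1-D_i$ or $(1-D_i)\Delta Y_i$. Then $E\xi(o)^2\le(d+1)^2w(o)/n$. For all functions $\Phi$ simultaneously,

$$
\Big|\sum_o\Phi(o)\xi(o)\Big|^2\le\sum_o|\Phi(o)|^2w(o)\cdot\sum_{o:\,w(o)>0}\frac{\xi(o)^2}{w(o)}.
$$

Summing over entries and strata gives $\max\zeta^2=O_P(d^{3J|\mathcal M|+3}\hat\Lambda_{k_0}^d/n)=O_P(\hat\lambda^2)$. Lemma B.2 is deterministic, so the rest of Appendix A.1 applies in probability. ∎

### A.3 Proof of Theorem 2

All constructions share one template. Units are *receivers*, with $X_i=U_i=1$, or *senders*, with $X_i=2$. Given $f:\mathcal S\to[-1,1]$, put $f_i=f(S_i)$ for receivers and $f_i=0$ for senders. For $\delta_1,\delta_2\in[0,1/4]$, set $p_i=(1+\delta_1f_i)/2$ and $Y_{i0}=0$. Let $\Delta Y_i(a,g)$ be a random sign, independent of $D_i$ and constant in $g$, with mean $\delta_2f_i/\{1+(2a-1)\delta_1f_i\}$.

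Assumptions 2.1, 2.2 and 4.1 then hold. With $T_i=2D_i-1$, the *signs* $(T_i,\Delta Y_i)$ have probability mass function

$$
\tfrac14\{1+f_i(\delta_1T_i+\delta_2\Delta Y_i)\}.\tag{A.2}
$$

A direct calculation gives

$$
\tau=-\frac{\delta_1\delta_2}{\sum_ip_i}\sum_i\frac{f_i^2}{1-\delta_1f_i}\ \le\ -\frac{\delta_1\delta_2}{n}\sum_if_i^2.\tag{A.3}
$$

We put priors on $(\mathbf A,\mathbf U,f)$ and apply Lemma B.4. Unused units are isolated senders. Steps 1 and 3 use the objects $\sigma,\tilde\sigma,z,\kappa$ of Lemma B.3. For a receiver, write $f_i^0=\operatorname{Re}\prod_{j:A_{ij}=1}z(U_j)$.

**Step 1: part (a).** Choose these objects with $\kappa\le(1+1/d)/\Lambda$. Take $n_1=\lfloor n/(d+1)\rfloor$ disjoint stars, each with one receiver and $d$ senders. Each receiver is independently *ordinary* or a *decoy*, with equal probabilities. Its senders' types are i.i.d. $\sigma$ in the first case and i.i.d. $\tilde\sigma$ in the second. Put $f_i=f_i^0P(\text{ordinary}\mid\mathbf U)$, which is a function of $S_i$.

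Since $E_\sigma z^2\ge0$, we have $E[(f_i^0)^2\mid\text{ordinary}]=\{1+(E_\sigma z^2)^d\}/2\ge1/2$. Thus $Ef_if_i^0\ge1/4$ and $Ef_i^2\ge1/16$. With probability tending to one, $\sum_if_i^2\ge n_1/32$.

Let $\bar f_i=E[f_i\mid\mathbf M]$. Summing over the proxy vectors of a star gives

$$
E\bar f_i^2=\frac12\sum\frac{[\operatorname{Re}\,((\sigma z)Q)^{\otimes d}]^2}{(\sigma Q)^{\otimes d}+(\tilde\sigma Q)^{\otimes d}}\le\frac{\kappa^d}{2}.
$$

Compare the parameters $(\delta_1,\delta_2)$ with $(\delta_1,0)$. By (A.2), the $\chi^2$ divergence per star is at most $\frac43\delta_2^2E\bar f_i^2\le e\,\delta_2^2\Lambda^{-d}$. Choose

$$
\delta_1=cd^{-\alpha},\qquad\delta_2=c\min(d^{-\beta},\ \Lambda^{d/2}n^{-1/2}).
$$

For small $c$, smoothness holds by Lemma B.1(c), and the total variation distance is at most $1/2$ by Pinsker's inequality. Now (A.3) and Lemma B.4 prove (a).

**Step 2: part (b) for $d\ge C_1\log n$.** Take $n_1=\lfloor n/2\rfloor$ receivers and $n_2=n-n_1$ senders. Draw the senders' types i.i.d. from a law attaining $H$. Independently, draw an Erdős–Rényi graph with edge probability $d/(2n)$. If $C_1\ge7$, its degrees are at most $d$ with probability tending to one.

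Let $\mathbf U$ and $\mathbf U'$ be independent draws of the senders' types from their posterior given $\mathbf M$. Fix $0<\zeta<P(U_j\ne U_j')/2$ so small that Hamming balls of radius $\zeta n_2$ have at most $e^{n_2H/4}$ points. Put

$$
f_i=\cos\Big(\omega\sum_{\text{senders }j}A_{ij}U_j\Big),\qquad\omega^2=\frac{8\pi^2\log n}{\zeta d}.
$$

Take $C_1$ large enough that $\omega\le\pi/(2K)$. For an integer $v$ with $1\le|v|\le2K$, the inequality $1-\cos(\omega v)\ge2\omega^2/\pi^2$ gives

$$
|Ee^{\mathrm i\omega vA_{ij}}|\le\exp\{-d\omega^2/(2\pi^2n)\}.\tag{A.4}
$$

Let $\Omega(\mathbf u,\mathbf u')=E_{\mathbf A}[f_i(\mathbf u)f_i(\mathbf u')]$. Expand the product of cosines, and apply (A.4) with $v=u_j\pm u_j'$ wherever $u_j\ne u_j'$. This shows that

$$
|\Omega(\mathbf u,\mathbf u')|\le n^{-2}\quad\text{if $\mathbf u$ and $\mathbf u'$ differ in at least $\zeta n_2$ places.}\tag{A.5}
$$

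Taking $v=2U_j$ shows that $E[f_i^2\mid\mathbf U]\to1/2$ uniformly. The receivers' values $f_i$ are independent given $\mathbf U$, so $n^{-1}\sum_if_i^2\to1/4$ in probability.

Let $P_1$ be the law of the data, and $P_0$ the law when $\delta_1=\delta_2=0$. Their likelihood ratio is

$$
\mathcal L=\sum_{\mathbf u}P(\mathbf u\mid\mathbf M)\prod_i\{1+f_i(\mathbf u)(\delta_1T_i+\delta_2\Delta Y_i)\}.\tag{A.6}
$$

Let $\tilde{\mathcal L}$ keep only the terms with $P(\mathbf u\mid\mathbf M)\le e^{-3n_2H/4}$. By the law of large numbers, $E_0\tilde{\mathcal L}\to1$. Put $t=\delta_1^2+\delta_2^2$. Averaging over the signs, and then over the receivers' independent links to the senders, yields

$$
E_0\tilde{\mathcal L}^2=E\big[\mathbf 1\{\mathbf U,\mathbf U'\text{ kept}\}\{1+t\,\Omega(\mathbf U,\mathbf U')\}^{n_1}\big]\le(1+tn^{-2})^{n}+e^{tn_1}e^{n_2H/4}e^{-3n_2H/4}.
$$

The last term accounts for the pairs not covered by (A.5). If $t\le H/4$, the bound tends to one. Then $E_0|\tilde{\mathcal L}-1|\to0$ and $E_0(\mathcal L-\tilde{\mathcal L})\to0$, so $\mathrm{TV}(P_0,P_1)\to0$.

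The Hölder norms of $p-1/2$ and $\mu$ are at most $C\delta_1(\omega d)^\alpha$ and $C\delta_2(\omega d)^\beta$. Choose $\delta_1=c(\omega d)^{-\alpha}$ and $\delta_2=c(\omega d)^{-\beta}$ with $c$ small. Since $\omega d\asymp\sqrt{d\log n}$, (A.3) and Lemma B.4 prove the claim.

**Step 3: part (b) for $(1+\varepsilon)d^*\le d\le C_1\log n$.** A constant fraction of the units must now be receivers, so they must share senders. Receivers with unusual proxies could reveal the confounding. We hide them among a small number of decoys.

Fix $\zeta>0$ with $(\Lambda^{-1}+2\zeta)^{1+\varepsilon}<\Lambda^{-1}$. Choose the objects of Lemma B.3 with $\kappa\le\Lambda^{-1}+\zeta$. Then

$$
nd^3(\kappa+\zeta)^d\to0.\tag{A.7}
$$

Put $w(u)=\tilde\sigma_u/\sigma_u$. For $U\sim\sigma$, let $w^\circ(m)=E[w(U)\mid M=m]$ and $z^\circ(m)=E[z(U)\mid M=m]$. The functions $w$ and $w^\circ$ are positive with mean one, and $E[|z^\circ|^2/w^\circ]=\kappa$.

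*Construction.* Form $d$ blocks of $b=\lfloor n/(2d)\rfloor$ senders, with types i.i.d. $\sigma$. Let $\bar w_\ell$ be the average of $w(U_j)$ over block $\ell$. Take $n_1=\lfloor\gamma n\rfloor$ receivers, where $\gamma>0$ is a small constant. Independently given $\mathbf U$, each receiver gets a label and links to one sender in each block, choosing independently across blocks:

- With probability $1-d^{-3}$ it is ordinary. It chooses senders uniformly and draws its signs from (A.2), with $f_i^0$ in place of $f_i$.
- With probability $d^{-3}$ it is a decoy. It chooses sender $j$ of block $\ell$ with probability $w(U_j)/(b\bar w_\ell)$ and draws fair signs.

Given $(\mathbf A,\mathbf U)$, the signs are independent across units and follow (A.2) with $f_i=f_i^0P(\text{ordinary}\mid\mathbf A,\mathbf U)$. For fixed $\mathbf U$ this is one common function of $S_i$. We have therefore defined a prior on the template. Smoothness holds for $\delta_1=cd^{-\alpha}$ and $\delta_2=cd^{-\beta}$, by Lemma B.1(c).

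A sender's degree is dominated by a binomial variable with mean at most $5\gamma d$. It exceeds $d$ with probability at most $(5e\gamma)^d\le\Lambda^{-d}\le n^{-1-\varepsilon}$ if $\gamma$ is small. So the degree bound holds with probability tending to one.

Call a receiver *flagged* if the product of $w^\circ(M_j)$ over its senders exceeds $d^3$. Fix a receiver $i$, with senders $j_1,\dots,j_d$. Let $\mathcal E$ be the event that both of the following hold:

1. In every block, the averages of $w(U_j)$, $z(U_j)^2$, $w^\circ(M_j)$ and $|z^\circ(M_j)|^2/w^\circ(M_j)$ are within $d^{-2}$ of their means.
2. At most $5n/d^3$ receivers other than $i$ are decoys or flagged.

Given property 1, Markov's inequality shows that an ordinary receiver is flagged with probability at most $2/d^3$. Since $d\asymp\log n$, Hoeffding's inequality gives $P(\mathcal E^c)\le e^{-\sqrt n}$.

The condition on $z(U_j)^2$ implies $E[(f_i^0)^2\mid\mathbf U]\ge1/2-O(1/d)$. Also $E[|f_i-f_i^0|\mid\mathbf U]\le d^{-3}$. Hence $\sum_if_i^2\ge n_1/4$ with probability tending to one.

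*Reduction to one receiver.* Let $P_1$ be the law of the data, and $P_0$ the law when $\delta_1=\delta_2=0$. They give $(\mathbf A,\mathbf M)$ the same distribution. Reveal the receivers' signs one at a time, taking flagged receivers first. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give

$$
\mathrm{KL}(P_1\|P_0)\le\sum_iE\bar f_i^2,\qquad\bar f_i=E[f_i^0\mathbf 1\{i\text{ ordinary}\}\mid\mathbf A,\mathbf M,\text{earlier signs}].\tag{A.8}
$$

By Jensen's inequality, we may bound each term after conditioning on more information. Let $E'$ denote expectation given that $i$ is ordinary. Under $E'$, the tuple $(j_1,\dots,j_d)$ is uniform and independent of $\mathbf U$, $\mathbf M$ and the other receivers.

*Flagged receivers.* Call $j_\ell$ *private* if no other flagged or decoy receiver links to it. Let $\mathcal G$ contain $\mathbf A$, $\mathbf M$, the labels of the other receivers, the signs of the other flagged receivers, and all types except those of the private senders of $i$.

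The likelihood ratio of "decoy" to "ordinary" on $\mathcal G$ is $E'[\prod_\ell w(U_{j_\ell})/\bar w_\ell\mid\mathcal G]$. So $P(i\text{ ordinary}\mid\mathcal G)$ is at most $d^3$ divided by this ratio. Consequently,

$$
\begin{aligned}
E[\bar f_i^2;\,i\text{ flagged}]&\le E'\big[P(i\text{ ordinary}\mid\mathcal G)\,E'[f_i^0\mid\mathcal G]^2\big]\\
&\le E'\min\left\{1,\ d^3\,\frac{|E'[\prod_\ell z(U_{j_\ell})\mid\mathcal G]|^2}{E'[\prod_\ell w(U_{j_\ell})/\bar w_\ell\mid\mathcal G]}\right\}.
\end{aligned}\tag{A.9}
$$

Let $n_0$ be the number of other decoys. Each block contains at most one private sender. Under $E'$ and given $\mathcal G$, the private types are therefore independent, with weights proportional to $\sigma_uQ(u,M_{j_\ell})\,\bar w_\ell^{-n_0}$. Changing one type moves $\bar w_\ell$ by $O(1/b)$. On $\mathcal E$, this changes $\bar w_\ell^{-n_0}$ by a factor $1+O(d^{-2})$.

The ratio in (A.9) thus factorizes over blocks. On $\mathcal E$, the factor of a private sender $j$ is $|z^\circ(M_j)|^2/w^\circ(M_j)+O(d^{-2})$, and every other factor is at most $C$. The other flagged or decoy receivers cover a fraction $O(d^{-2})$ of each block. Neither this covered set nor $\mathcal E$ depends on the tuple of $i$. Averaging over that tuple gives

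$$
E[\bar f_i^2;\,i\text{ flagged}]\le d^3\{\kappa+O(d^{-2})\}^d+e^{-\sqrt n}.\tag{A.10}
$$

*Unflagged receivers.* Let $\mathcal O$ contain $\mathbf M$ and the labels, links and signs of all other receivers. Let $\mathbf U'$ be a conditionally independent copy of $\mathbf U$ given $\mathcal O$. Condition on $\mathcal O$ and on the label and links of $i$, and use

$$
\mathbf 1\{i\text{ unflagged}\}\le d^3\Big/\prod_\ell w^\circ(M_{j_\ell}).
$$

Averaging over the uniform tuple gives

$$
E[\bar f_i^2;\,i\text{ unflagged}]\le d^3E\prod_{\ell=1}^d|v_\ell|,\qquad v_\ell=\frac1b\sum_{j\in\text{block }\ell}\frac{z(U_j)\overline{z(U_j')}}{w^\circ(M_j)}.
$$

Let $\mathcal B=\{d^{-1}\sum_\ell|v_\ell|>\kappa+\zeta\}$. Outside $\mathcal B$ the product is at most $(\kappa+\zeta)^d$, by the arithmetic–geometric mean inequality. It is always at most $C^d$.

To bound $P(\mathcal B)$, let $P^*$ be the law under which the other receivers keep their labels but have uniform links and fair signs. Under $P^*$ the triples $(U_j,U_j',M_j)$ are i.i.d., so $E^*v_\ell=\kappa$ and $E^*|v_\ell|\le\kappa+o(1)$. McDiarmid's inequality gives $P^*(\mathcal B)\le e^{-c_0n}$, where $c_0>0$ does not depend on $\gamma$.

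Let $\mathcal L(\mathbf U,\mathcal O)$ and $\mathcal L(\mathcal O)$ be the joint and marginal densities of the true law with respect to $P^*$. If $n_0\le5n/d^3$, then

$$
\mathcal L(\mathbf U,\mathcal O)\le(3/2)^{n_1}C^{dn_0}\le e^{\gamma n}.
$$

The density of $(\mathbf U,\mathbf U',\mathcal O)$ is $\mathcal L(\mathbf U,\mathcal O)\mathcal L(\mathbf U',\mathcal O)/\mathcal L(\mathcal O)$. Moreover, $P\{\mathcal L(\mathcal O)<e^{-\gamma n}\}\le e^{-\gamma n}$. Therefore

$$
P(\mathcal B)\le e^{-\sqrt n}+e^{-\gamma n}+e^{(3\gamma-c_0)n}.
$$

Take $\gamma\le c_0/4$. Since $C^d$ is polynomial in $n$,

$$
E[\bar f_i^2;\,i\text{ unflagged}]\le d^3(\kappa+\zeta)^d+o(1/n).\tag{A.11}
$$

By (A.7), (A.8), (A.10) and (A.11), $\mathrm{KL}(P_1\|P_0)\to0$. Now (A.3) and Lemma B.4 give $R_n\ge cd^{-\alpha-\beta}$. This is the required order because $d\asymp\log n$. ∎

### A.4 Proof of Theorem 3

For the lower bound, use Step 2 of Appendix A.3 with $\delta_1^2=\delta_2^2=\min(H,1/2)/8$. Then $t\le H/4$, and $\tau\le-\min(H,1/2)/40$ with probability tending to one. Lemma B.4 gives the claim.

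For the upper bound, let $\mathcal U$ contain all vectors $\mathbf u$ such that

$$
\big|\#\{j:u_j=u,M_j=m\}-\#\{j:u_j=u\}\,Q(u,m)\big|\le n^{2/3}\quad\text{for all }u,m.
$$

By Chebyshev's inequality, $\mathbf U\in\mathcal U$ with probability tending to one, uniformly over the class. For every $\mathbf u\in\mathcal U$, the empirical conditional entropy of $\mathbf u$ given $\mathbf M$ is at most $H+o(1)$. The number of vectors with a given joint frequency table is at most the exponential of $n$ times this entropy, and there are polynomially many tables. Hence $|\mathcal U|\le e^{n(H+o(1))}$.

A *candidate* consists of $\mathbf u\in\mathcal U$ and versions $p',\mu'$ of $p,\mu$ with values on grids of mesh $1/n$ in $[\eta,1-\eta]$ and $[-1,1]$. Since $d^{r+1}\log n=o(n)$, there are at most $e^{nh}$ candidates, where $h=H+o(1)$. Each defines vectors

$$
p_i'=p'(c_i(\mathbf u)),\qquad m_i'=E_{p'}\,\mu'(c_i(\mathbf u),G_i),
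$$

where the expectation uses independent treatments with probabilities $p_j'$. The true counterpart of $m_i'$ is $m_i=E\mu(c_i,G_i)$.

Among the candidate vectors, let $\hat p$ minimize $\sum_i(D_i-p_i')^2$ and let $\hat m$ minimize $\sum_i(1-D_i)(\Delta Y_i-m_i')^2$. Put $\hat q=\hat p/(1-\hat p)$, and define the truncated $\hat\tau$ as in (3) with

$$
\hat\psi=\frac1n\sum_i\{D_i\hat m_i+\hat q_i(1-D_i)(\Delta Y_i-\hat m_i)\}.
$$

If $\mathcal U$ is empty, set $\hat\tau=0$.

Condition on a value of $\mathbf M$ with $\mathbf U\in\mathcal U$. This fixes the candidates and leaves the law of treatments and outcomes unchanged. Some candidate is uniformly within $(2d+1)/n$ of $(p,m)$. In the rest of this proof, norms and inner products are averages over units, operations on vectors are coordinatewise, and $C$ depends only on $\eta$ and $B$.

The vectors $\xi=D-p$ and $\xi'=(1-D)(\Delta Y-m)$ have mean zero. Changing the variables of unit $j$ changes $\sum_iv_i\xi_i'$ by at most $4|v_j|+\sum_ib_iA_{ij}|v_i|$. By the Schur test, $(b_iA_{ij})$ has operator norm at most $B$. For fixed $v$, McDiarmid's inequality gives

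$$
P(|\langle v,\xi'\rangle|>x\|v\|)\le2\exp\{-2nx^2/(4+B)^2\},
$$

and the same bound holds for $\xi$. Take a union bound over pairs of candidates. With probability tending to one,

$$
|\langle v,\xi\rangle|+|\langle v,\xi'\rangle|\le C\sqrt h\,\|v\|\tag{A.12}
$$

for all $v$ of the forms $p'-p$, $\ q'-q$, $\ m'-m$, $\ (m'-m)^2$ and $(m'-m)/(1-p')$, where $q'=p'/(1-p')$.

Put $w=\hat m-m$. The two least squares problems imply

$$
\|\hat p-p\|^2\le2\langle\hat p-p,\xi\rangle+o(1),\qquad\eta\|w\|^2\le2\langle w,\xi'\rangle+\langle w^2,\xi\rangle+o(1).
$$

By (A.12) and $|w_i|\le2$, both $\|\hat p-p\|^2$ and $\|w\|^2$ are at most $Ch+o(1)$. Finally, $\psi=\langle p,m\rangle$, so

$$
\hat\psi-\psi=\langle m,\xi\rangle+\langle q,\xi'\rangle+\langle\hat q-q,\xi'\rangle+\Big\langle\frac{w}{1-\hat p},\ \xi+p-\hat p\Big\rangle.
$$

The first two terms are $O_P(n^{-1/2})$. The others are at most $Ch+o(1)$ in absolute value, by (A.12) and the Cauchy–Schwarz inequality. Thus $|\hat\tau-\tau|\le CH+o(1)$ with probability tending to one, uniformly over $\mathcal P_n^B$. The error is bounded by 4, which gives the root mean squared bound. ∎

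### A.5 Proof of Theorem 4

Use the construction of Step 2 in Appendix A.3 with $\delta_1=\delta_2=1/4$. Let $\hat\tau$ have order $k$ and worst-case root mean squared error $R$. Set it to zero on graphs that violate the degree bound, which does not change its order. Then $E_0\hat\tau^2\le R^2$, and (A.3) gives $|E_1\hat\tau|\ge1/64-R-o(1)$.

Expand the product in (A.6) to write $\mathcal L=1+\sum_{I\ne\varnothing}\mathcal L_I$, where $I$ ranges over sets of receivers. Under $P_0$ and given $(\mathbf A,\mathbf M)$, the term $\mathcal L_I$ is orthogonal to every function that omits the signs of some member of $I$. In particular, distinct terms are orthogonal. Also $E_0\mathcal L_I^2=t^{|I|}E\,\Omega^{|I|}$, with $t\le1$.

By Hoeffding's inequality, $\mathbf U$ and $\mathbf U'$ differ in fewer than $\zeta n_2$ places with probability at most $e^{-c'n}$. Using (A.5),

$$
(E_1\hat\tau-E_0\hat\tau)^2\le R^2\sum_{s=1}^kn^s\big(n^{-2s}+e^{-c'n}\big)=o(1)\,R^2
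$$

when $k\le c'n/(2\log n)$. Hence $\{2+o(1)\}R\ge1/64-o(1)$. ∎

## B Lemmas

**Lemma B.1.** *Consider real polynomials $\sum_{\|k\|_\infty\le k_0}\theta_ke_k$ with $\|\theta\|\le C$.*

(a) *For $k_0=d$, every real function on $\mathcal S$ bounded by $C$ is such a polynomial.*

(b) *For $k_0\ge1$, every $\beta$-smooth function is uniformly within $Ck_0^{-\beta}$ of such a polynomial on $\mathcal S$.*

(c) *Every function on $\mathcal S$ bounded by $\delta$ equals $F(s/d)$ for some $F$ with $\|F\|_{C^\beta}\le C\delta d^\beta$.*

**Proof.** For (a), extend the function by zero to $\mathbb Z_{2d+1}^r$ and use Parseval's identity.

For (b) with $\beta=0$, take the zero polynomial. For $\beta>0$, multiply $F$ by a smooth cutoff that equals one on $[0,1]^r$ and is supported in $(-1/2,3/2)^r$. Extend the product with period $(2d+1)/d\in(2,3)$. By Jackson's theorem, a periodic $C^\beta$ function is uniformly within $Ck_0^{-\beta}$ of a trigonometric polynomial of degree $k_0$ in each coordinate. Parseval's identity bounds the coefficients.

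For (c), interpolate with disjoint smooth bumps of width $1/d$ centered at the points $s/d$. ∎

**Lemma B.2.** *Let $\nu$ be a measure on $\mathcal S$ with mass $|\nu|\le1$. Suppose that $q$ and $\mu$ are uniformly within $\epsilon_q$ and $\epsilon_\mu$ of polynomials as in Lemma B.1. Define $\Gamma,a,b,\zeta$ as in Appendix A.1. For arbitrary $\hat\Gamma,\hat a,\hat b$ and $\lambda>0$,*

$$
\Big|\hat a^*(\hat\Gamma_++\lambda I)^{-1}\hat b-\int q\mu\,d\nu\Big|\le C\Big(1+\frac\zeta\lambda\Big)^2\big(\sqrt\lambda+\epsilon_q|\nu|^{1/2}\big)\big(\sqrt\lambda+\epsilon_\mu|\nu|^{1/2}\big).
$$

**Proof.** Put $\tilde\Gamma=\hat\Gamma_++\lambda I$. Projection onto a convex set is a contraction, so $\|\hat\Gamma_+-\Gamma\|\le\zeta$. Therefore $\|\tilde\Gamma-\Gamma\|\le\lambda+\zeta$ and $\Gamma\preceq(1+\zeta/\lambda)\tilde\Gamma$.

Let $\theta_q,\theta_\mu$ be the coefficient vectors of the approximants $q_0,\mu_0$. Put $v_q=\hat a-\tilde\Gamma\theta_q$ and $v_\mu=\hat b-\tilde\Gamma\theta_\mu$. Then

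$$
\hat a^*\tilde\Gamma^{-1}\hat b=\big(\theta_q^*\hat b+\hat a^*\theta_\mu-\theta_q^*\tilde\Gamma\theta_\mu\big)+v_q^*\tilde\Gamma^{-1}v_\mu.
$$

The bracket equals $\int q\mu\,d\nu-\int(q-q_0)(\mu-\mu_0)\,d\nu+O(\lambda+\zeta)$, and the second integral is at most $\epsilon_q\epsilon_\mu|\nu|$ in absolute value.

The vector $v_q$ is within $C(\lambda+\zeta)$ of $a-\Gamma\theta_q$. For every vector $y$,

$$
|y^*(a-\Gamma\theta_q)|\le\epsilon_q|\nu|^{1/2}(y^*\Gamma y)^{1/2}.
$$

Hence $\|\tilde\Gamma^{-1/2}v_q\|\le C(1+\zeta/\lambda)(\sqrt\lambda+\epsilon_q|\nu|^{1/2})$. The same argument applies to $v_\mu$. ∎

**Lemma B.3 (Duality).** *For every $\zeta>0$, there are strictly positive probability vectors $\sigma,\tilde\sigma$ on the types and a function $z$ of modulus one such that $E_\sigma z^2$ is real and nonnegative, and*

$$
\kappa:=\sum_m\frac{|((\sigma z)Q)(m)|^2}{(\tilde\sigma Q)(m)}\le\frac1\Lambda+\zeta.
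$$

*Here $\sigma z$ is the row vector with entries $\sigma_uz(u)$.*

**Proof.** Let $z^0$ attain $\Lambda$. The function $\sum_m(\tilde\sigma Q)(m)|\varphi(m)|^2$ is linear in $\tilde\sigma$ on the simplex and convex in $\varphi$ on $\{Q\varphi=z^0\}$. By the minimax theorem, its minimum over $\varphi$ equals $\Lambda$ for some $\tilde\sigma$. Mix this vector with the uniform vector, giving the latter weight $\zeta'>0$. The new $\tilde\sigma$ is positive, and its minimum satisfies $\Lambda'\ge(1-\zeta')\Lambda$.

The minimizer has the form $\varphi=(yQ)/(\tilde\sigma Q)$ for some $y\in\mathbb C^K$. Thus

$$
\Lambda'=\sum_m\frac{|(yQ)(m)|^2}{(\tilde\sigma Q)(m)}=\sum_u\bar y_uz_u^0\le\|y\|_1.
$$

For $x=y/\|y\|_1$, it follows that $\sum_m|xQ|^2/(\tilde\sigma Q)\le1/\Lambda'$. Take $\zeta'$ small, and perturb $x$ slightly within the unit $\ell_1$ sphere so that no coordinate vanishes. Write $x=\sigma z$ with $\sigma_u=|x_u|$. Multiplying $z$ by a suitable constant of modulus one makes $E_\sigma z^2$ nonnegative and leaves $\kappa$ unchanged. ∎

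**Lemma B.4.** *Suppose that two priors each give a model class probability $1-o(1)$, and that their data laws are within total variation $1/2$. Suppose that $\tau=0$ under the first, and $\tau\le-\Delta$ with probability $1-o(1)$ under the second. Then the minimax absolute error over the class is eventually at least $\Delta/10$.*

**Proof.** The test $\mathbf 1\{\hat\tau<-\Delta/2\}$ has error probabilities that sum to at least $1/2$. At some member of the class, $|\hat\tau-\tau|\ge\Delta/2$ therefore has probability at least $1/4-o(1)$. ∎

## C Average indirect effect

The average effect of a treated unit's treatment on the total outcome of its neighbors is

$$
\tau_{AIT}=\frac{\sum_jE[G_j\{\Delta Y_j-\Delta Y_j(D_j,G_j-1)\}]}{\sum_ip_i},
$$

where terms with $G_j=0$ are zero.

**Proposition C.1.** *Suppose that Assumptions 2.1–2.3 hold, and that $E[\Delta Y_j(1,g)\mid D_j=1]$ is also a function of $(c_j,g)$. Then $\tau_{AIT}$ can be estimated with mean absolute error at most $Cd^C\Lambda^{d/2}n^{-1/2}$.*

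**Proof.** Only the term containing $\Delta Y_j(D_j,G_j-1)$ is unobserved. Refine the strata to $(x,u,a,g)$. Let $\nu(s)$ and $\nu'(s)$ be $n^{-1}$ times the sums, over units with profile $(x,u,s)$, of

$$
P(D_j=a)P(G_j=g)\qquad\text{and}\qquad d^{-1}(g+1)P(D_j=a)P(G_j=g+1),
$$

respectively. Overlap gives

$$
(g+1)P(G_j=g+1)=\sum_{i:A_{ij}=1}P(D_i=1,\ G_j-D_i=g)\le\frac d\eta\,P(G_j=g).
$$

Hence $q=d\nu'/d\nu\le1/\eta$. After division by $n$, the unobserved term is $d$ times the sum over strata of $\int q\mu_a\,d\nu$, where $\mu_a$ is the mean trend in arm $a$.

Estimate $\Gamma$ and $b$ from units with $(D_j,G_j)=(a,g)$. Estimate the Fourier coefficients of $\nu'$ from units with $(D_j,G_j)=(a,g+1)$, weighted by $(g+1)/d$. The argument of Appendix A.1 with $k_0=d$ completes the proof. ∎
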